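# AN INTEGRAL TEST FOR BERGER'S PHENOMENON IN THE ESTIMATION OF NORMAL MEANS, AND THE SMOOTHNESS IT REQUIRES

Claude

*Autonomous unpublished manuscript*

The means of $p$ independent normal variables of unit variance are to be estimated, with loss proportional to $\sum v(\theta_i)(\theta_i-a_i)^2$. Let $M(\rho)=\int_{-\rho}^{\rho}dt/v(t)$. Suppose $(\log v)'$ is bounded and $(\log v)''$ has a modulus of continuity $m$ with $\int_0^1m(s)\,ds/s<\infty$. It is shown that $\delta_0(x)=x$ is then admissible if and only if $\int_1^\infty M(\rho)^{1-p}d\rho=\infty$. A corresponding test is proved when each coordinate has its own weight of this kind.

The condition on $m$ is exact. For every concave modulus which violates it, and every $p\ge2$, the test fails for some weight. The bound on $(\log v)'$ cannot be omitted either.

Away from the borderline no continuity is needed. Suppose only that $v(s)/v(t)$ is bounded for $|s-t|\le1$, and let $\beta=\liminf_{\rho\to\infty}\log M(\rho)/\log\rho$. For $p\ge2$, $\delta_0$ is inadmissible if $(p-1)\beta>1$ and admissible if $(p-1)\beta<1$.

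*Key words and phrases.* Admissibility, normal means, weighted quadratic loss, critical dimension, Dini condition.

## 1. Introduction

Berger (1980) found, for gamma scale parameters, that the dimension in which a standard estimator becomes inadmissible can depend on how the coordinate losses are weighted. Brown (1980) obtained the same effect for normal means with two families of weights, each handled by its own calculation. Here the two examples are replaced by a necessary and sufficient condition, valid for all sufficiently regular weights. We also find exactly which modulus of continuity this condition requires.

*The problem.* Let $X\sim N_p(\theta,I)$, and let

$$L(\theta,a)=\Big(\sum_{i=1}^p v_i(\theta_i)\Big)^{-1}\sum_{i=1}^p v_i(\theta_i)(\theta_i-a_i)^2. \tag{1}$$

Throughout, a weight $v_i$ is a Borel function from $\mathbb R$ to $(0,\infty)$ for which $w_i=1/v_i$ is locally integrable. The question is whether $\delta_0(x)=x$ is admissible.

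Brown took $v_i=v$ for all $i$. For $v(t)=e^{rt}$, $r\ne0$, he proved inadmissibility exactly when $p\ge2$. For $v(t)=(1+t^2)^{r/2}$ he proved admissibility when $r\ge1$ or $p<(2-r)/(1-r)$, and inadmissibility when $r<1$ and $p>(2-r)/(1-r)$. The case $v\equiv1$ is that of Stein (1956).

By a *modulus* we mean a continuous, nondecreasing, concave function $m$ on $[0,\infty)$ which vanishes exactly at $0$. It is a *Dini* modulus if $\int_0^1m(s)\,ds/s<\infty$. Two conditions on a weight will be used:

- **(O)** $\ \sup_{|s-t|\le1}v(s)/v(t)<\infty$.
- **(S$_m$)** $\ \log v\in C^2$, $(\log v)'$ is bounded, and $|(\log v)''(s)-(\log v)''(t)|\le Cm(|s-t|)$ for some $C$ and all $s,t$.

The second implies the first. Both of Brown's families satisfy (S$_m$) with $m(s)=s$. Neither condition involves symmetry, monotonicity or regular variation.

Theorem 1 gives an integral test which is necessary and sufficient under (S$_m$) with $m$ Dini. It also proves inadmissibility under (O) alone when the integral converges with a power to spare. Theorem 2 shows that the test fails under (S$_m$) for every other modulus. Theorem 3 shows that it can fail in all dimensions $p\ge2$ at once when (O) is dropped.

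*Earlier work.* For unweighted loss, Brown (1971) related admissibility to recurrence of a diffusion. Johnstone and Lalley (1984) studied products of decision problems from this point of view, and Roshka (2026) has recently gone beyond Brown's radial tests, again for unweighted loss. For more general problems there are the heuristics of Brown (1979) and the asymptotic theory of Hartigan (2010).

For (1), these ideas point to the diffusion with generator $\sum v_i(\theta_i)\partial_i^2$. This is a product of one-dimensional diffusions; see Tomisaki (1977) for the factors and Kim and Kusuoka (2020) for recurrence of products. Transience of this diffusion does not, however, imply inadmissibility (see the note after Theorem 2).

Our admissibility argument for Theorem 1 uses the method of Blyth (1951) in the form developed by Brown and Hwang (1982). We claim no novelty for that method, or for admissibility at $p=(2-r)/(1-r)$ in Brown's second example, which it readily yields. The principal contributions are the converse for general weights and the exact smoothness threshold. We know of no earlier version of either.

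## 2. An integral test in the normal means problem

Put

$$M_i(\rho)=\int_{-\rho}^{\rho}w_i(t)\,dt,\qquad t_{i,n}=2^nM_i(2^n),\quad n=0,1,\dots.$$

For $t>0$ let $H_i(t)=M_i(2^n)$, where $n$ is the least index with $t_{i,n}\ge t$. For $\eta\ge0$ define

$$J(\eta)=\int_0^\infty\frac{(1+t)^\eta\,dt}{H_1(t)\cdots H_p(t)}.$$

**THEOREM 1.** *Let the loss be (1).*

*(i) If $J(0)=\infty$, then $\delta_0$ is admissible.*

*(ii) If every $v_i$ satisfies* (S$_m$) *for a Dini modulus $m$, then $\delta_0$ is admissible if and only if $J(0)=\infty$.*

*(iii) If every $v_i$ satisfies* (O) *and $J(\eta)<\infty$ for some $\eta>0$, then $\delta_0$ is inadmissible.*

*In the inadmissible cases of (ii) and (iii), there is a bounded continuous $\gamma$ such that $x-\gamma(x)$ has strictly smaller risk than $\delta_0$ at every $\theta$.*

The test has an equivalent series form. Let

$$e_{i,n}=\frac{t_{i,n}}{\prod_jH_j(t_{i,n})}=\frac{2^n}{\prod_{j\ne i}H_j(t_{i,n})}.$$

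Then

$$J(\eta)<\infty\iff\sum_{i,n}(1+t_{i,n})^\eta e_{i,n}<\infty. \tag{2}$$

Indeed, $\prod H_j$ is a nondecreasing, left continuous step function which jumps only at the points $t_{i,n}$, so the series bounds the integral. For the reverse bound, integrate over the intervals $(t_{i,n}/2,t_{i,n}]$. These are disjoint for fixed $i$ because $t_{i,n+1}\ge2t_{i,n}$.

**COROLLARY.** *Let $p\ge2$ and $v_1=\dots=v_p=v$, and write $M=M_i$.*

*(a) Under* (S$_m$) *with $m$ Dini, $\delta_0$ is admissible if and only if*

$$\int_1^\infty M(\rho)^{1-p}\,d\rho=\infty. \tag{3}$$

*(b) Let $\beta=\liminf_{\rho\to\infty}\log M(\rho)/\log\rho\in[0,\infty]$. Under* (O), *$\delta_0$ is inadmissible if $(p-1)\beta>1$ and admissible if $(p-1)\beta<1$.*

To deduce the corollary, note that $e_{i,n}=2^nM(2^n)^{1-p}$, which gives (a). If $(p-1)\beta>1$, the terms in (2) are bounded by a convergent geometric series for small $\eta$. If $(p-1)\beta<1$, the $e_{i,n}$ are unbounded.

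The following notation is used in all the proofs. The standard normal densities on $\mathbb R$ and $\mathbb R^p$ are $\varphi$ and $\varphi_p$, and $\bar f=\varphi*f$. We put $W_i(\theta)=\prod_{j\ne i}w_j(\theta_j)$ and $Q=[-\frac12,\frac12]^p$. The function $\chi$ is smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and zero outside $(-2,2)$. Constants $C$ may change from line to line, and $f\asymp g$ means $C^{-1}g\le f\le Cg$.

For an estimator $\delta=x-\gamma$ of finite risk, let

$$\Delta(\theta)=\Big(\sum_i v_i(\theta_i)\Big)\big[R(\theta,\delta_0)-R(\theta,\delta)\big]=\sum_iv_i(\theta_i)E_\theta\big[2(X_i-\theta_i)\gamma_i-\gamma_i^2\big]. \tag{4}$$

For a bounded, compactly supported $F\ge0$ with $F\ge1$ on $Q$, let

$$\mu_i=\varphi_p*(W_iF),\qquad I(F)=\sum_i\int\frac{(\partial_i\mu_i)^2}{\mu_i}\,dx.$$

Blyth's criterion takes the following form.

**LEMMA 1.** *If the infimum of $I(F)$ over such $F$ is zero, then $\delta_0$ is admissible.*

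PROOF. Suppose $\delta_0$ is dominated. By convexity it is dominated by a nonrandomized estimator. The average of that estimator and $\delta_0$, written $x-\gamma$, has $\Delta>0$ everywhere. The bracket on the right of (4) is at most $(X_i-\theta_i)^2$, so Tonelli's theorem applies and gives

$$0<\int_Q\Delta\prod_jw_j\le\int\Delta F\prod_jw_j=\sum_i\int(-2\gamma_i\partial_i\mu_i-\gamma_i^2\mu_i)\le I(F).$$

The first integral does not depend on $F$. □

Since $W_i$ does not depend on $\theta_i$, the Cauchy–Schwarz inequality gives, for smooth compactly supported $f$ and $G\ge0$, $G\not\equiv0$,

$$\int\frac{[\partial_i(\varphi_p*(W_if))]^2}{\varphi_p*(W_iG)}\,dx\le\int W_i\frac{(\partial_if)^2}{G}\,d\theta, \tag{5}$$

with $0/0=0$. In particular $I(u^2)\le4\mathcal E(u)$, where $\mathcal E(u)=\sum_i\int W_i(\partial_iu)^2$.

PROOF OF THEOREM 1(i). By (2) we may suppose that $\sum_ne_{1,n}=\infty$. Write $e_n=e_{1,n}$ and $t_n=t_{1,n}$. Let $\rho_{j,n}$ be the least $\rho\in\{1,2,4,\dots\}$ with $\rho M_j(\rho)\ge t_n$, and let

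$$u_n(\theta)=\prod_j\chi(2\theta_j/\rho_{j,n}).$$

Suppose $n\le l$. The product $\partial_ju_n\,\partial_ju_l$ vanishes unless $\rho_{j,n}=\rho_{j,l}$. If both equal $\rho$, then $\rho M_j(\rho)\ge t_l$, and

$$\int W_j|\partial_ju_n\,\partial_ju_l|\le\frac{C\prod_kH_k(t_n)}{\rho M_j(\rho)}\le\frac{Ct_n}{e_nt_l}\le\frac{C2^{n-l}}{e_n}.$$

For a finite set $\mathcal N$ of indices let $u=\sum_{\mathcal N}e_nu_n/\sum_{\mathcal N}e_n$. Expanding the square gives

$$\mathcal E(u)\le C\Big/\sum_{n\in\mathcal N}e_n. \tag{6}$$

As $u=1$ on $Q$, Lemma 1 applies. □

*Motivation for the converse.* After multiplication by $\prod w_j$, the linear part of (4) is twice the divergence of the field $(W_iE_\theta\gamma_i)_{i\le p}$. We therefore look for a flow of finite energy to infinity, as in the transience criterion of Lyons (1983). The flow will spread a mass along one coordinate at a time, and $e_{i,n}$ measures the energy of one such step.

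The difficulty is that $E_\theta\gamma_i$ is a Gaussian convolution, whereas $w_i$ need not be one. The mass cannot be moved exactly, and the error must be covered by increasing the flux at each step. The next lemma controls these increases.

Consider one weight $v=1/w$ satisfying (O), so that $w(s)\le Ce^{K|s-t|}w(t)$ for some $K$. For $n\ge0$ let

$$b_n(x)=c_n\exp\{-(K+1)(|x|-2^n)_+\},\qquad g_n=w\bar b_n,$$

with $c_n$ chosen so that $\int g_n=1$. The functions $\log b_n$ have a common Lipschitz constant. Hence $\bar b_n\asymp b_n$, and the first three derivatives of $\log\bar b_n$ are bounded uniformly in $n$. It follows that

$$b_n\le\frac C{M(2^n)},\qquad g_n(s)\le Ce^{(2K+1)|s-t|}g_n(t),\qquad g_n(x)\le Ce^{-(|x|-2^n)_+}. \tag{7}$$

For the last bound, the second bound and $\int g_n=1$ give $g_n\le C$. When $|x|>2^n$, compare $wb_n$ at $x$ with its value at the nearer of $\pm2^n$.

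**LEMMA 2.** *Under* (O) *there are integrable functions $q_n$ with $\int q_n=1$, and a bounded sequence $\kappa_n\ge1$, such that for all $n$ and $x$*

$$\kappa_n^{-1}g_n\le\bar q_n\le\kappa_ng_n,\qquad\Big|\int_{-\infty}^x(q_n-g_n)\Big|\le C2^{n/2}g_n(x). \tag{8}$$

*Under* (S$_m$) *with $m$ Dini, they can be chosen so that $\prod_n\kappa_n<\infty$.*

PROOF. By (7), $\bar g_n\asymp g_n$ uniformly in $n$. Thus $q_n=g_n$ proves the first assertion, and for the second we need only treat large $n$. We use a deconvolution kernel of the kind familiar in density estimation (Stefanski and Carroll (1990)), with an added Gaussian factor.

Let $\psi(y)=(2\pi)^{-1}\int\chi(\xi)e^{i\xi y}d\xi$. This is a real Schwartz function with integral $1$ whose moments of positive order vanish. Put $\omega=\sqrt n/4\ge1$ and

$$\Psi(y)=\omega\psi(\omega y)e^{-y^2/4},\qquad z(x)=\frac{\sqrt2}{2\pi}\,e^{-x^2/2}\int\chi(\xi/\omega)e^{\xi^2+2i\xi x}d\xi.$$

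The convolution of $\varphi$ with $\sqrt2\,e^{\xi^2+2i\xi x-x^2/2}$ is $e^{i\xi y-y^2/4}$. Hence $\bar z=\Psi$. Also $z$ is real, and

$$|z(x)|\le C\omega e^{4\omega^2}e^{-x^2/2}\le C2^{n/2}e^{-x^2/2}. \tag{9}$$

Fix $\theta$ and let $U(y)=e^{-y^2/4}g_n(\theta-y)/g_n(\theta)$. Then $U(0)=1$, and $U$ differs from its second order Taylor polynomial at $0$ by at most $Cy^2m(|y|)$, uniformly in $n$ and $\theta$. For $|y|\le1$ this holds because $(\log g_n)'$ and $(\log g_n)''$ are uniformly bounded and the latter has modulus $Cm$. For $|y|>1$ it holds because $U$ is bounded, by (7).

Using the vanishing moments and the inequality $m(\lambda s)\le(1+\lambda)m(s)$, we obtain

$$\Big|\frac{\Psi*g_n(\theta)}{g_n(\theta)}-1\Big|=\Big|\int\omega\psi(\omega y)U(y)\,dy-1\Big|\le\frac{Cm(1/\omega)}{\omega^2}\le C\varepsilon_n,$$

where

$$\varepsilon_n=n^{-1}m(n^{-1/2}). \tag{10}$$

In particular $\int z=\int\Psi*g_n=1+O(\varepsilon_n)$. Take $q_n=(z*g_n)/\int z$. The first part of (8) holds with $\kappa_n=1+C\varepsilon_n$, and $\sum\varepsilon_n<\infty$ exactly when $m$ is Dini. Finally, (7) and (9) give

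$$\Big|\int_{-\infty}^x(q_n-g_n)\Big|\le C\int|z(y)|\,\Big|\int_{x-y}^xg_n\Big|\,dy\le C2^{n/2}g_n(x).\qquad\square$$

PROOF OF THEOREM 1(ii) AND (iii). In case (ii) we may assume $J(0)<\infty$. Apply Lemma 2 to each weight, obtaining $b_{i,n}$, $g_{i,n}$, $q_{i,n}$ and $\kappa_{i,n}$.

*The order of the steps.* Fix an integer $N\ge1$, with $N=1$ in case (ii). List the pairs $(i,n)$ with $n\in\{0,N,2N,\dots\}$ as $(i_k,n_k)$, $k\ge1$, in such a way that $\tau_k=t_{i_k,n_k}$ is nondecreasing. Every coordinate starts at level $0$, and step $k$ raises coordinate $i_k$ from level $n_k$ to level $n_k+N$.

Let $\ell_j(k)$ be the level of coordinate $j$ just before step $k$. The pair $(j,\ell_j(k))$ does not occur among the first $k-1$ pairs. Therefore $t_{j,\ell_j(k)}\ge\tau_k$, and $M_j(2^{\ell_j(k)})\ge H_j(\tau_k)$. Define

$$B_k(x)=\prod_{j\ne i_k}b_{j,\ell_j(k)}(x_j),\qquad P_k(\theta)=\prod_{j}\bar b_{j,\ell_j(k)}(\theta_j),\qquad y_k=\prod_{j\ne i_k}\frac1{H_j(\tau_k)}.$$

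By (7), $B_k\le Cy_k$ and $P_k\le Cy_k$.

Write $g_k^-,q_k^-,\kappa_k^-$ for the objects with index $(i_k,n_k)$, and $g_k^+,q_k^+,\kappa_k^+$ for those with index $(i_k,n_k+N)$. Put $\rho_k=2^{n_k+N}$, $D_0=1$ and $D_k=\prod_{l\le k}\kappa_l^-\kappa_l^+$. Then $\rho_ky_k=2^Ne_{i_k,n_k}$.

In case (ii), $D_k$ is bounded. In case (iii), $D_k\le\kappa^{2k}$, where $\kappa=\sup\kappa_{i,n}$ does not depend on $N$. Since $t_{j,n}\ge2^nM_j(1)$, we have $k\le C+(p/N)\log_2(1+\tau_k)$. We may therefore fix $N$ so large that $D_k\le C(1+\tau_k)^\eta$. In both cases (2) yields

$$\sum_kD_k\rho_ky_k<\infty. \tag{11}$$

From now on constants may depend on $N$, but not on $k$.

*Provision for the quadratic term.* Let

$$h_k(x)=e^{-|x|/\rho_k}+\rho_k^{1/2}\big(g_k^-(x)+g_k^+(x)\big).$$

From (7) and $\int g_k^\pm=1$, considering $|x|\le\rho_k$ and $|x|>\rho_k$ separately, we get

$$h_k\le C\rho_k^{1/2},\qquad\int_{|y|\ge|x|}g_k^\pm\le Ce^{-|x|/\rho_k},\qquad\int_{|y|\ge|x|}h_k^2\le C\rho_ke^{-2|x|/\rho_k}. \tag{12}$$

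Write $l\succeq k$ when $l\ge k$ and $i_l=i_k$, and define

$$s_k=D_kh_k\sum_{l\succeq k}D_ly_lh_l,\qquad\alpha_k=\sum_{l\succeq k}D_ly_l(\rho_k\rho_l)^{1/2}.$$

The $\rho_k$ increase geometrically along the steps of any one coordinate. So (11) gives $\sum\alpha_k<\infty$. By (12) and the Cauchy–Schwarz inequality,

$$s_k\le CD_k\alpha_k,\qquad\int_{|y|\ge|x|}s_k\le CD_k\alpha_ke^{-|x|/\rho_k}. \tag{13}$$

*The estimator.* Let $A_1=1$ and $A_{k+1}=\kappa_k^+\big(\kappa_k^-A_k+\int s_k\big)$. By (13), $A_{k+1}/D_k\le A_k/D_{k-1}+C\alpha_k$. Hence $A_k\le A_{k+1}\le CD_k$. Define

$$a_k(x)=\int_{-\infty}^x\Big(\kappa_k^-A_kq_k^--\frac{A_{k+1}}{\kappa_k^+}q_k^++s_k\Big).$$

By (8), replacing $q_k^\pm$ with $g_k^\pm$ changes $a_k$ by at most $CD_kh_k$. The new integrand has total integral zero, by the definition of $A_{k+1}$. Its integral up to $x$ is therefore bounded by the integral of its absolute value over $|y|\ge|x|$. Thus (12) and (13) give

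$$|a_k|\le CD_kh_k. \tag{14}$$

For $c>0$ set

$$\gamma_i(x)=c\sum_{k:\,i_k=i}a_k(x_i)B_k(x). \tag{15}$$

The $k$th term is at most $CD_k\rho_k^{1/2}y_k$ in absolute value. By (11) the series converges uniformly, so $\gamma$ is bounded and continuous. By (14) and $B_l\le Cy_l$,

$$\gamma_i^2\le2c^2\sum_{k:\,i_k=i}\ \sum_{l\succeq k}|a_ka_l|B_kB_l\le C_1c^2\sum_{k:\,i_k=i}s_k(x_i)B_k(x), \tag{16}$$

where $C_1$ does not depend on $c$.

*The risk.* Let $i=i_k$. Stein's identity (Stein (1973)) and the first part of (8) give

$$v_i(\theta_i)E_\theta[(X_i-\theta_i)a_k(X_i)]\ge A_k\bar b_{i,n_k}(\theta_i)-A_{k+1}\bar b_{i,n_k+N}(\theta_i)+v_i(\theta_i)\bar s_k(\theta_i).$$

Multiply by $E_\theta B_k$, noting that $B_k(X)$ is independent of $X_i$. The first two terms on the right become $A_kP_k-A_{k+1}P_{k+1}$. Their sum over $k$ is $P_1$, because $A_kP_k\le CD_ky_k$ is summable. Now (4) and (16) yield

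$$\Delta(\theta)\ge2cP_1(\theta)+(2c-C_1c^2)\sum_kv_{i_k}(\theta_{i_k})\,\bar s_k(\theta_{i_k})\,E_\theta B_k.$$

The last series has nonnegative terms, and it converges by (11) and (13). For $0<c\le2/C_1$ we conclude that $\Delta(\theta)\ge2cP_1(\theta)>0$ for every $\theta$. □

*Relation to Brown's examples.* For $v(t)=e^{rt}$, $r\neq0$, $M$ grows exponentially. For $v(t)=(1+t^2)^{r/2}$, $M(\rho)\asymp\rho^{1-r}$ if $r<1$, and $M(\rho)=O(\log\rho)$ if $r\ge1$. So (3) contains the classification in both examples. Theorem 1 also decides cases such as the following.

1. Let $v(t)=(1+t^2)^{r/2}[\log(2+t^2)]^{-s}$, with $r<1$ and $p=(2-r)/(1-r)$. Then $M(\rho)\asymp\rho^{1-r}(\log\rho)^s$, and $\delta_0$ is inadmissible exactly when $s>1-r$.

2. Let $v_i(t)=(1+t^2)^{r_i/2}$, with all $r_i<1$. Then $H_i(t)\asymp t^{(1-r_i)/(2-r_i)}$ for large $t$, and $\delta_0$ is inadmissible exactly when $\sum_i(1-r_i)/(2-r_i)>1$. By (i) and (iii), this remains true if each weight is multiplied by any Borel function bounded away from $0$ and $\infty$.

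3. Let $v_1(t)=e^t$ and $v_j(t)=(1+t^2)^{1/2}$ for $j\ge2$. Then $J(0)$ converges or diverges with $\sum2^{n(2-p)}$, and $\delta_0$ is inadmissible exactly when $p\ge3$.

With all $r_i=0$, the second case gives critical dimension $3$ for comparable weights, as Brown (1980, Section 4) expected on the basis of Brown (1975).

## 3. Two ways in which the test can fail

In this section all coordinates have the same weight. Once $F$, and hence $\mu_i$, has been chosen, we write

$$\|Y\|_i^2=\int\frac{[\partial_i(\varphi_p*Y)]^2}{\mu_i}\,dx.$$

Each $\|\cdot\|_i$ is a seminorm, and $I(F)=\sum_i\|W_iF\|_i^2$.

**THEOREM 2.** *Let $p\ge2$, and let $m$ be a modulus which is not Dini. There is an even $C^\infty$ weight satisfying* (S$_m$) *for which $\int_1^\infty M^{1-p}<\infty$ and $\delta_0$ is admissible.*

*Consequently, in each dimension $p\ge2$, (3) characterizes admissibility for all weights satisfying* (S$_m$) *if and only if $m$ is Dini.*

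PROOF. *The weight.* Normalize $m(1)=\frac12$ and define $\varepsilon_k$ by (10). This sequence decreases, and concavity gives

$$\tfrac12k^{-3/2}\le\varepsilon_k\le\tfrac12k^{-1},\qquad\varepsilon_{2k}\ge\varepsilon_k/3.$$

Let $S_k=\sum_{l=1}^k\varepsilon_l$ and $d_k=\varepsilon_k/S_k^2$. Then $S_k\to\infty$ and $S_k\le1+\log k$. The $d_k$ decrease, $d_{k+1}\asymp d_k$, and $1/d_k\le Ck^2$. Comparison of $d_k$ with $1/S_{k-1}-1/S_k$ gives $\sum_{k>n}d_k\asymp1/S_n$.

Put $\chi_k(t)=\chi(t/2^k)$, $\zeta_1=\chi_1$, and $\zeta_k=\chi_k-\chi_{k-1}$ for $k\ge2$. The $\zeta_k$ form a partition of unity. Define

$$\varepsilon(t)=\sum_k\varepsilon_k\zeta_k(t),\qquad w_0(t)=\sum_k2^{-k}(2^k/d_k)^{1/(p-1)}\zeta_k(t),\qquad\Phi(t)=\Lambda t\sqrt{\log(e+t^2)},$$

where the constant $\Lambda$ will be fixed below. The weight is given by

$$1/v=w=w_0\,(1+\varepsilon\cos\Phi).$$

Since $w\asymp w_0$, summation of a geometrically increasing sequence gives

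$$M(2^k)^{p-1}\asymp2^k/d_k. \tag{17}$$

Thus $e_{i,k}\asymp d_k$, and $\int_1^\infty M^{1-p}<\infty$.

The derivatives of $\log w_0$ of every positive order are bounded. Where $1+|t|\asymp2^k$, the $j$th derivative of $\log(1+\varepsilon\cos\Phi)$ is $O(\varepsilon_kk^{j/2})$ for $j=1,2,3$. Its first two derivatives are therefore bounded. Over a distance $s\le1$ its second derivative changes by at most

$$Cm(k^{-1/2})\min(1,k^{1/2}s)\le Cm(s).$$

This proves (S$_m$).

*An oscillation estimate.* Let $\sigma=1-(2/\varepsilon)\cos\Phi$. Then

$$\sigma-1=-(2/\varepsilon)\cos\Phi,\qquad\sigma w=w_0\big[(\varepsilon-2/\varepsilon)\cos\Phi-\cos2\Phi\big].$$

We claim that, for $\Lambda$ large enough, each of the functions $f=\zeta_l(\sigma-1)$ and $f=\zeta_l\sigma w$, $l\ge2$, satisfies

$$\int(1+|x|)\big(|\bar f(x)|+|\bar f{}'(x)|\big)dx\le C2^{-(2p+1)l}. \tag{18}$$

Such an $f$ is a sum of terms $a(t)e^{i\nu\Phi(t)}$ with $\nu=\pm1,\pm2$. Each amplitude is supported in $2^{l-1}\le|t|\le2^{l+1}$ and satisfies $|a^{(j)}|\le C_jl^42^{-jl}$. On that set $\Phi'\ge\Lambda\sqrt l/2$, and $|\Phi^{(j+1)}|\le C_j\sqrt l\,2^{-jl}$.

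For $|\xi|\le\Lambda\sqrt l/4$, each integration by parts against the phase $\nu\Phi(t)-\xi t$ gains a factor $2^{-l}$. In that range, therefore, $|\hat f(\xi)|\le C_j2^{-jl}$ for every $j$. For all $\xi$ we have $|\hat f(\xi)|\le Cl^42^l$. Fourier inversion of $\hat f(\xi)e^{-\xi^2/2}$ gives

$$|\bar f|+|\bar f{}'|\le C_j2^{-jl}+Cl^42^le^{-\Lambda^2l/64}.$$

Use this bound for $|x|\le2^{l+2}$, and the Gaussian tail bound $Cl^42^le^{-x^2/16}$ for larger $|x|$. This proves (18) when $j$ and $\Lambda$ are large. Fix such a $\Lambda$.

*The priors.* Let $T$ be large. Constants below do not depend on $T$. Let $k_0$ and $k_1$ be the least indices with $S_{k_0}\ge T$ and $S_{k_1}\ge2T$, so that $k_0\ge e^{T-1}$. Put $\lambda=T^{-1/2}$ and $N=\lceil3\log_2T\rceil$. Starting from $f_{k_0}=1$, define

$$c_k=\lambda\varepsilon_kf_k,\qquad f_{k+1}=f_k-c_k,\qquad k_0\le k<k_1.$$

All sums over $k$ below have this range. Note that $f_{k_1}\le e^{-\lambda(T-1)}$.

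Apply (6) with a sufficiently long interval $\mathcal N$ beginning at $k_1+N+2$. By (17), this gives a smooth compactly supported $u$, equal to $1$ for $\|\theta\|_\infty\le2^{k_1+N+1}$, with $\mathcal E(u)\le CS_{k_1+N+1}\le CT$. Define

$$G=f_{k_1}u^2+\sum_kc_k\prod_j\chi_k(\theta_j),\qquad V_{j,k}=c_k(\chi_{k+N}-\chi_k)(\theta_j)\prod_{j'\ne j}\chi_k(\theta_{j'}),$$

$$F=G+\sum_{j,k}\sigma(\theta_j)V_{j,k}.$$

Since $\lambda N\to0$, we have for large $T$

$$G\ge f_{\min(k+N+1,\,k_1)}\ge f_k/2\qquad\text{when }\|\theta\|_\infty\le2^{k+N+1}. \tag{19}$$

Where $V_{j,k}\ne0$, (19) applies, and $\varepsilon(\theta_j)\ge\varepsilon_{k+N+1}\ge\varepsilon_k/3$. Hence $(1+|\sigma(\theta_j)|)V_{j,k}\le C\lambda G$. At any point at most $p(N+1)$ of the $V_{j,k}$ are nonzero. So, for large $T$,

$$\sum_{j,k}(1+|\sigma(\theta_j)|)V_{j,k}\le G/2. \tag{20}$$

In particular $F\ge G/2\ge0$. Also $F=1$ on $Q$. It remains to show that $I(F)\to0$ as $T\to\infty$.

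Fix $i$ and let

$$G_i=G+\sum_kV_{i,k}=f_{k_1}u^2+\sum_kc_k\chi_{k+N}(\theta_i)\prod_{j\ne i}\chi_k(\theta_j).$$

Then

$$W_iF=W_iG_i+\sum_{j,k}\ \sum_{l=k+1}^{k+N}Y_{j,k,l},$$

where

$$Y_{j,k,l}=c_kW_i\,\zeta_l(\theta_j)\big(\sigma(\theta_j)-1_{\{j=i\}}\big)\prod_{j'\ne j}\chi_k(\theta_{j'}).$$

*The main term.* The $\theta_i$ derivatives of the terms of $G_i$ are nonzero on disjoint sets. By $F\ge G/2$, (5), (19) and (17),

$$\begin{aligned}\|W_iG_i\|_i^2&\le8f_{k_1}\mathcal E(u)+C\sum_k\frac{c_k^2}{f_k}\,2^{-k-N}M(2^{k+1})^{p-1}\\&\le CTe^{-\lambda(T-1)}+C\lambda^22^{-N}\sum_k\varepsilon_kS_k^2\\&\le CTe^{-\lambda(T-1)}+C/T.\end{aligned}$$

This tends to zero.

*The remainder.* Let $Y=Y_{j,k,l}$. By (20), $|Y|\le W_iF$, and $Y$ vanishes for $|\theta_i|>2^{l+1}$. Hence $|\partial_i(\varphi_p*Y)|\le(|x_i|+2^{l+1})\mu_i$, and

$$\|Y\|_i^2\le2^{l+1}\int(1+|x_i|)\,|\partial_i(\varphi_p*Y)|\,dx.$$

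Now $Y$ is $c_k\le1$ times a product of functions of one variable, so the integral factors. The function of $\theta_j$ is one of the two covered by (18). Each of the other $p-1$ functions is $\chi_k$ or $\chi_kw$ and contributes at most $C4^l$. Therefore $\|Y\|_i^2\le C4^{-l}$, and

$$\sum_{j,k,l}\|Y_{j,k,l}\|_i\le C2^{-k_0}\to0.$$

Lemma 1 completes the proof. □

NOTE. The weight $1/w_0$ satisfies (S$_m$) with $m(s)=s$, and its integral in (3) converges. By the corollary and Lemma 1, its energy $\mathcal E(u)$ is bounded away from zero over smooth compactly supported $u\ge1$ on $Q$. Since $w\asymp w_0$, the same is true for $1/w$. Thus $Q$ has positive capacity, which is the usual criterion for transience of the associated diffusion, although $\delta_0$ is admissible.

The second failure is caused by rapid growth, and it occurs far from the borderline.

**THEOREM 3.** *There is a $C^\infty$ weight with $(\log v)'''$ bounded and $\beta=\infty$ for which $\delta_0$ is admissible in every dimension. Thus neither the bound on $(\log v)'$ in Theorem 1(ii) nor condition* (O) *in Theorem 1(iii) can be omitted.*

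PROOF. Let $\rho_1=10$, $\rho_{n+1}=\exp(\rho_n^{5/2})$, and

$$\log w(t)=\sum_n\rho_n^3\,\chi(t/\rho_n-3).$$

The terms are supported in the disjoint intervals $[\rho_n,5\rho_n]$, so the third derivative is bounded. Let $Z_n=\int_{\rho_n}^{5\rho_n}w$. Then $Z_n\ge\exp(\rho_n^3)$, and $M(\rho_{n+1})\le2Z_n$ for large $n$. For $5\rho_n\le\rho\le5\rho_{n+1}$,

$$\frac{\log M(\rho)}{\log\rho}\ge\frac{\rho_n^3}{\rho_n^{5/2}+2}.$$

Hence $\beta=\infty$.

Fix $p$ and take

$$F=1_Q+\tau u^2,\qquad u=\prod_j\chi(2\theta_j/\rho_{n+1}),\qquad\tau=\rho_{n+1}^{1/2}Z_n^{1-p}.$$

By (5), $\|\tau W_iu^2\|_i^2\le4\tau\mathcal E(u)\le C\rho_{n+1}^{-1/2}$.

In the integral defining $\mu_i$, keep only $\theta_i\in[0,1]$ and $\theta_j\in[\rho_n,5\rho_n]$ for $j\ne i$. Since $\frac12\|x-\theta\|^2\le\frac23\|x\|^2+2\|\theta\|^2$, this gives

$$\mu_i(x)\ge\rho_{n+1}^{1/2}\exp\big(-\tfrac23\|x\|^2-C\rho_n^2\big).$$

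On $Q$ we have $W_i=1$, and $|\partial_i(\varphi_p*1_Q)|\le C\exp(-\frac25\|x\|^2)$. Therefore

$$\|W_i1_Q\|_i^2\le C\exp\big(C\rho_n^2-\tfrac12\rho_n^{5/2}\big)\to0.$$

So $I(F)\to0$, and Lemma 1 applies. □

*Qualitative explanation.* The appearance of two derivatives and a Dini condition can be understood informally as follows. Gaussian smoothing damps frequency $\omega$ by $e^{-\omega^2/2}$. At distance $2^k$ from the origin an improved estimator can afford to undo this damping only up to a power of $2^k$. It can therefore follow oscillations of the weight only up to frequencies of order $\sqrt k$.

Under (S$_m$), the part of $\log v$ beyond those frequencies has size at most of order $\varepsilon_k=k^{-1}m(k^{-1/2})$. When these errors are summable they increase the flux by a bounded factor. When they are not, a prior which oscillates in step with the weight can exploit them.

## 4. Concluding remarks

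Under (S$_m$) with $m$ Dini, admissibility of $\delta_0$ depends on a common weight only through the growth of $\int_{-\rho}^\rho dt/v(t)$. Under (O) the same is true except possibly in the single dimension $p=1+1/\beta$, when that number is an integer. Theorem 2 shows that this exception is real: the comparable weights $1/w_0$ and $1/w$ in its proof give opposite answers. We do not classify all irregular weights in that dimension, or the weights which violate (O) and have $J(0)<\infty$.

The estimator (15) was designed to prove inadmissibility. It is not claimed to be admissible or to give a large reduction in risk. Lemma 2 and (18) rely on the Fourier transform of the normal density, so the smoothness threshold in Berger's gamma problem may well be different. That question is left open.
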